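\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cI}{\mathcal I}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\sv}{\mathrm{sv}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Spatial-Temporal Lattice Autoregressions under Infill Asymptotics:\\ A Necessary and Sufficient Condition for Consistent Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a fixed region is divided into ever smaller cells and observed at a fixed number of times, the spatial coefficients of a lattice autoregression are usually regarded as impossible to estimate consistently. We determine exactly when this is so. We consider $n$ cells, bounded covariates, and weights of order $1/n$ satisfying invertibility and rank conditions that cover distance-based neighborhoods. The innovations are independent and identically distributed, with mean zero and a finite moment of some order above one. Let $J$ be the product of their variance and their Fisher information for location. A consistent estimator exists if and only if $J=\infty$, and one estimator, which does not use the innovation law, is consistent in every such case. If $J<\infty$, the best attainable error is of order $J^{-1/2}$ and the same estimator attains this order. The likelihood ratios for the spatial coefficients then behave like those of an explicit Gaussian experiment indexed by $J$. Under further conditions we find the optimal rates for heavy-tailed and for one-sided innovations. For exponential or uniform innovations and a design without high-leverage points, the optimal rate is $n^{-1/2}$.
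\end{abstract}

\noindent{\it Keywords:} Adaptive estimation; contiguity; Fisher information; infill asymptotics; simultaneous autoregression; spatial-temporal process

\section{Introduction}

Lattice autoregressions describe data recorded over the cells of a region at successive times. Their spatial coefficients measure how strongly a cell responds to its neighbors. A study can gain data by lengthening the record, by enlarging the region, or by subdividing the cells. In this paper, we ask whether subdivision alone, known as infill asymptotics, is enough to determine the spatial coefficients.

Earlier work points to a negative answer. The classical likelihood theory of Mardia and Marshall (1984) concerns growing domains. For simultaneous autoregressions with $n$ cells and weights of order $1/h_n$, Lee (2004) analyzed the Gaussian quasi-likelihood when $h_n/n\to0$ and gave an example of inconsistency with $h_n$ proportional to $n$. Robinson (2010) and Lee and Robinson (2020) constructed adaptive estimators for smooth non-Gaussian densities, in settings where standard estimators are already consistent. Zheng and Zhu (2012) formulated increasing domain, hybrid and infill asymptotics for lattices. Zhang and Zheng (2012), our starting point, added $m$ time points and gave a consistency theorem for Gaussian errors under the condition $h_n/(nm)\to0$. This excludes infill with fixed $m$, where their simulations suggest inconsistency. In related Gaussian continuum models the range parameter is known to have no consistent estimator (Zhang, 2004; Bolin, 2026), and Hayes and Levin (2024) give lower bounds for peer effects in networks with growing degrees.

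We show that the answer in the excluded case depends on the innovation law through one number, the product $J$ of its variance and its Fisher information for location. Our assumptions are independent and identically distributed (i.i.d.) centered innovations with a moment of order above one, and regularity conditions on the weights and covariates. Under them, the spatial coefficients are consistently estimable exactly when $J=\infty$. The law need not be known or have a density, the regression and temporal coefficients may be unknown, and the neighborhood structure may be non-separable. To our knowledge, neither such a criterion nor a consistent estimator was available for these models.

A toy model shows why estimation can be possible. Let $Y_i=\theta\bar Y+\nu_i$, with $\theta\ne1$ and $\nu_i$ uniform on $[-1,1]$. The mean $\bar Y$ is of order $n^{-1/2}$, whereas the midrange recovers the shift $\theta\bar Y$ with an error of order $n^{-1}$. Their ratio is therefore $\theta+O_P(n^{-1/2})$.

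Several of our ideas come from other models. Shepp (1965) showed that finite Fisher information is the condition under which all square-summable shifts of an i.i.d.\ sequence give equivalent laws. Stone (1975) and Koul and Susarla (1983) obtained adaptive location and regression estimators that allow infinite information. For time series near a unit root, Knight (1989) found accelerated rates under infinite variance, and Jeganathan (1995) and Jansson (2008) derived likelihood expansions of the type in our Theorem 2. Those arguments use fixed or predictable regressors. In a simultaneous autoregression, each regressor depends on all current innovations. Under infill its Gram matrix also stays random in the limit, and for general heavy tails it need not have a limit under any scaling. Our proofs are built to handle these features.

Section 2 gives the model and Section 3 the estimator. Section 4 states the results, Section 5 applies them to specific weights and laws, and Section 6 discusses their scope. The proofs are in Appendices A--C.

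\section{Spatial-Temporal Linear Model}

Let $Y_t\in\mathbb R^n$ hold the responses at time $t=1,\dots,m$. The model is
\begin{equation}\label{model}
Y_t=X_t\beta+\epsilon_t,\qquad
\epsilon_t=\sum_{l=1}^s\alpha_l\epsilon_{t-l}+\sum_{k=1}^q\theta_kW_k\epsilon_{t-l_k}+\nu_t,
\end{equation}
with $\epsilon_t=0$ for $t\le0$. Here $X_t$ is a nonrandom $n\times p$ matrix, the $W_k$ are known $n\times n$ weight matrices, and $s,l_k\in\{0,\dots,m-1\}$. The innovations $\nu_{it}$ are i.i.d.\ with a law $F$ that does not depend on $n$. The parameter of interest is $\theta\in\Theta\subset\mathbb R^q$, while $\alpha\in\mathbb R^s$ and $\beta\in\mathbb R^p$ are unrestricted. Special cases are:
\begin{itemize}
\item the purely spatial model, with $m=1$;
\item the separable structure, with every $l_k=0$;
\item the non-separable structure, with some $l_k>0$.
\end{itemize}

Stack the $N=nm$ observations and write $j=(i,t)$. Let $L$ be the $N\times N$ time shift, $(LY)_t=Y_{t-1}$ with $Y_0=0$, and put
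\[
A_k=L^{l_k}(I_m\otimes W_k),\quad A(\theta)=\sum_k\theta_kA_k,\quad T(\alpha)=I_N-\sum_l\alpha_lL^l,\quad S(\theta,\alpha)=T(\alpha)-A(\theta).
\]
Then (\ref{model}) reads $S(\theta,\alpha)(Y-X\beta)=\nu$. The matrix $S$ is block lower triangular with diagonal blocks $S_n(\theta)=I_n-\sum_{k:l_k=0}\theta_kW_k$. Let $\cM$ be the span of the constant vector $\one$ and the columns of $X$, $L^lX$ $(l\le s)$ and $A_kX$ $(k\le q)$. In scalar expressions $\nu$ denotes a single innovation.

Let $\sigma^2\in(0,\infty]$ be the variance of $F$, and define
\[
\cI=\cI(F)=\sup_{\varphi\in C_c^\infty}E\{2\varphi'(\nu)-\varphi(\nu)^2\}\in(0,\infty],\qquad J=\sigma^2\cI .
\]
By Huber (1981, Section 4.4), $\cI$ is finite if and only if $F$ has an absolutely continuous density $f$ with $\int f'^2/f<\infty$. In that case $\cI=E\psi_F(\nu)^2$, where $\psi_F=-f'/f$. If $J<\infty$, then $E\psi_F(\nu)=0$ and $E\nu\psi_F(\nu)=1$. Hence $J\ge1$, with equality only for Gaussian laws.

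\section{Adaptive Maximum Likelihood Estimation}

Put $K=\log n$ and $\delta=\exp(-\sqrt{\log n})$. The estimator has three steps. It is defined arbitrarily when a denominator vanishes.

\emph{Step 1: preliminary residuals.} Let $\tilde\beta$ be the least squares estimate and $\tilde\epsilon=Y-X\tilde\beta$. Set $\tilde\pi_l=n^{-1}\sum_i\tilde\epsilon_{i,1+l}\tanh(\tilde\epsilon_{i1})$ for $0\le l\le s$. Let $\tilde\alpha$ solve the triangular system $\tilde\pi_l=\sum_{k=1}^l\tilde\alpha_k\tilde\pi_{l-k}$, $1\le l\le s$, and put $\tilde e=T(\tilde\alpha)\tilde\epsilon$.

\emph{Step 2: the score.} Let $\cH$ consist of the functions in the Sobolev space $H^3(\mathbb R)$ that vanish outside $[-K,K]$, with the Sobolev norm. Following the penalty method of Cox (1985), let $\hat\varphi\in\cH$ maximize
\[
\hat Q(\varphi)=N^{-1}\sum_j\{2\varphi'(\tilde e_j)-\varphi(\tilde e_j)^2\}-K^{-1}\|\varphi\|_\cH^2 .
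\]
Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals one near zero and vanishes outside $[-1,1]$, and put $\chi(x)=\chi_0(x/K)$. Define
\[
\hat\psi=\hat\varphi-\frac{\sum_j\hat\varphi(\tilde e_j)}{\sum_j\chi(\tilde e_j)}\,\chi ,
\]
and let $\hat\rho$ be a primitive of $\hat\psi$.

\emph{Step 3: the likelihood.} Add a location parameter $\mu$ for the innovations, and write
\[
\eta=(\theta,\alpha,\beta,\mu),\qquad e(\eta)=S(\theta,\alpha)(Y-X\beta)-\mu\one .
\]
To remove leverage points, as in self-weighted estimation (Ling, 2005), let $w_{it}=1$ if $|Y_{it'}|\le K$ for all $t'<t$, and $w_{it}=0$ otherwise. The estimate $\hat\theta$ is the first component of a maximizer of
\[
\hat\ell(\eta)=\log|\det S(\theta,\alpha)|-\sum_jw_j\hat\rho\{e_j(\eta)\}
\]
over $\mathcal U_n=\{\eta:\theta\in\Theta,\ \|\alpha-\tilde\alpha\|\le\delta,\ \|\beta-\tilde\beta\|\le\delta,\ |\mu|\le\delta\}$.

\section{Asymptotic Properties}

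We let $n\to\infty$ with $m,p,q,s$ and the $l_k$ fixed. The true parameter is $\eta_0=(\theta_0,\alpha_0,\beta_0,0)$, and $S_0=S(\theta_0,\alpha_0)$, $T_0=T(\alpha_0)$. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\sv_r$ for the $r$th largest singular value. The assumptions are as follows.
\begin{itemize}
\item[(A.1)] The entries of the $W_k$ are $O(1/n)$ uniformly.
\item[(A.2)] $\Theta$ is compact and convex with nonempty interior, and $\sup_{n}\sup_{\theta\in\Theta}\|S_n(\theta)^{-1}\|<\infty$.
\item[(A.3)] Either $p=0$, or the entries of $X$ are uniformly bounded and $\liminf_n\lambda_{\min}(X'X/N)>0$.
\item[(A.4)] With $D=(p+1)(q+s+1)$, we have $\liminf_n\inf_{\|u\|=1}\sv_{D+q}\{A(u)\}>0$.
\item[(A.5)] $F$ is nondegenerate, has mean zero, and has a finite moment of some order greater than one.
\end{itemize}
Assumption (A.1) expresses infill: each neighborhood contains a fixed fraction of the cells. Assumption (A.4) requires the weights to produce more spatial patterns than the other terms can absorb. Some identification condition is needed, since weights of low rank can be confounded with the regressors (Martellosio, 2020). Section 5 verifies (A.4) for distance-based weights and arbitrary covariates.

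Let $P_\theta$ be the law of $Y$ at $(\theta,\alpha_0,\beta_0,F)$, and let $\TV$ denote total variation distance.

\begin{theorem}
Assume (A.1)--(A.5). Then $\theta$ is consistently estimable if and only if $J=\infty$. More precisely:
\begin{itemize}
\item[(i)] If $J=\infty$, then $\hat\theta\to\theta_0$ in probability.
\item[(ii)] If $J<\infty$, then $P_\theta$ and $P_{\theta'}$ are mutually contiguous for all $\theta,\theta'\in\Theta$, and
\[
\TV(P_\theta,P_{\theta'})\le CJ^{1/2}\|\theta-\theta'\|,
\]
where $C$ depends on neither $n$ nor $F$. No estimator is consistent at two distinct values of $\theta$, even if $\alpha_0$, $\beta_0$ and $F$ are known.
\item[(iii)] With the supremum taken over all $F$ that satisfy (A.5) and have $J<\infty$,
\[
\lim_{M\to\infty}\ \sup_F\ \limsup_{n\to\infty}P\bigl(\|\hat\theta-\theta_0\|>MJ^{-1/2}\bigr)=0 .
\]
\end{itemize}
\end{theorem}

If $\TV(P_\theta,P_{\theta'})\le1/2$, then at one of the two points any estimator errs by at least $\|\theta-\theta'\|/2$ with probability at least $1/4$. Theorem 1 therefore shows that
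\begin{itemize}
\item for a smooth law with finite variance, refining the lattice leaves an error of exact order $J^{-1/2}$, and $\hat\theta$ attains this order;
\item an atom, a jump in the density, or an infinite variance removes the obstruction, even when $m=1$.
\end{itemize}

The next theorem describes the information that is available when $J<\infty$. Let $P_\eta$ be the law under which the entries of $e(\eta)$ are i.i.d.\ $F$. Put $v(\eta)=e(\eta_0)-e(\eta)$ and
\[
d(\theta)=m\log\left|\frac{\det S_n(\theta)}{\det S_n(\theta_0)}\right|,\qquad
\Lambda_n(\eta)=d(\theta)+\sum_j\psi_F(\nu_j)v_j(\eta)-\frac{\cI}{2}\|v(\eta)\|^2 .
\]
Call a nonrandom sequence $\eta_n$ \emph{local} if its first component is anywhere in $\Theta$ and its other components are within $O(n^{-1/2})$ of those of $\eta_0$.

\begin{theorem}
Assume (A.1)--(A.5) and $J<\infty$.
\begin{itemize}
\item[(i)] For every local sequence, $\log(dP_{\eta_n}/dP_{\eta_0})=\Lambda_n(\eta_n)+o_P(1)$ under $P_{\eta_0}$.
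\item[(ii)] There are random variables $\mu_n=o_P(\delta)$ such that, writing $\eta^+=\eta+(0,0,0,\mu_n)$,
\[
\hat\ell(\eta^+)-\hat\ell(\eta_0^+)=\Lambda_n(\eta)+o_P(1)\{1+\|v(\eta)\|^2\}
\]
uniformly on $\{\eta:\eta^+\in\mathcal U_n\}$. Moreover, $\hat\theta$ is the first component of a point that maximizes $\Lambda_n$ on this set up to $o_P(1)$.
\item[(iii)] For every finite $\Theta'\subset\Theta$, the Le Cam distance tends to zero between $\{P_\theta:\theta\in\Theta'\}$ and the experiment of observing
\[
\epsilon^*=\sigma S(\theta,\alpha_0)^{-1}\zeta_1\quad\text{and}\quad Z=(J-1)^{1/2}A(\theta)\epsilon^*+\sigma\zeta_2,\qquad\theta\in\Theta',
\]
where $\zeta_1$ and $\zeta_2$ are independent standard Gaussian vectors.
\end{itemize}
\end{theorem}

Theorem 2 shows that
\begin{itemize}
\item the estimated likelihood reproduces the true one locally, apart from a translation of the innovations;
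\item a non-Gaussian lattice is worth a Gaussian lattice together with a second noisy reading of the spatial term, with precision $(J-1)/\sigma^2$. The limiting information thus increases with $J$, and the Gaussian law is the least informative.
\end{itemize}

We finally turn to rates when $J=\infty$. Call a rate $r_n$ \emph{unimprovable} if, for some $c>0$ and all large $n$, $\TV(P_\theta,P_{\theta'})\le1/2$ whenever $\|\theta-\theta'\|\le cr_n$. For one-sided innovations we use a linear program of the kind studied by Smith (1994) for fixed regressors. Let $\check\theta$ be the first component of any solution of
\begin{equation}\label{lp}
\min_{\theta\in\mathbb R^q,\ \alpha\in\mathbb R^s,\ h\in\cM}\ \one'\{S(\theta,\alpha)Y-h\}\quad\text{subject to}\quad S(\theta,\alpha)Y-h\ge0 .
\end{equation}

\begin{theorem}
Assume (A.1)--(A.5).
\begin{itemize}
\item[(i)] If $P(|\nu|>x)\asymp x^{-\gamma}$ as $x\to\infty$, where $1<\gamma<2$, then $\hat\theta-\theta_0=O_P(n^{1/2-1/\gamma})$. If also $\cI<\infty$, this rate is unimprovable.
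\item[(ii)] Suppose that $\sigma^2<\infty$, that $\nu\ge\underline\nu$ almost surely, and that $F(\underline\nu+y)\ge c_0y^\kappa$ for small $y>0$, where $c_0>0$ and $0<\kappa<2$. Suppose that the orthogonal projection onto $\cM$ has diagonal entries $O(1/n)$ uniformly. Then $\check\theta-\theta_0=O_P(n^{1/2-1/\kappa})$. If also $F$ has a density with $\int\{f(x+y)^{1/2}-f(x)^{1/2}\}^2dx\le C|y|^\kappa$, this rate is unimprovable.
\end{itemize}
\end{theorem}

Neither estimator uses $\gamma$, $\kappa$ or $\underline\nu$.

\section{Examples}

\emph{Distance-based weights.} Divide the unit square into $n$ equal square cells. Let $W_k$ be the row-standardized indicator that the distance between two cell centers lies in a fixed interval $\mathcal B_k\subset(0,1/2]$ of positive length. Suppose that intervals with the same time lag are disjoint. For large $n$ each row has at least $cn$ nonzero entries, so (A.1) holds. If $\sum_{k:l_k=0}|\theta_k|<1$ on $\Theta$, a Neumann series shows that $S_n(\theta)^{-1}-I_n$ has entries $O(1/n)$. This gives the bound in (A.2).

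To check (A.4), note that $\sum_{k:l_k=l}u_kW_k$ is a submatrix of $A(u)$. Its singular values converge, uniformly over unit vectors $u$, to those of the integral operator with kernel
\[
g_u(x,y)=\sum_{k:l_k=l}u_k\,1\{\|x-y\|\in\mathcal B_k\}/a_k(x),
\]
where $a_k(x)$ is the area of the $k$th neighborhood of $x$. Choose a lag $l$ at which some $u_k\ne0$. The sections $g_u(x,\cdot)$ for distinct $x$ jump across distinct circles, so they are linearly independent. They are continuous in $x$ as elements of $L^2$, so the operator has infinite rank. Compactness of the unit sphere now gives (A.4) for every $D$.

\emph{Innovation laws.} For centered versions of the standard laws, the theorems give the following.
\begin{itemize}
\item Gaussian, logistic and Laplace laws have $J=1$, $\pi^2/9$ and $2$. No consistent estimator exists.
\item Student's law with $\gamma>2$ degrees of freedom has $J=\gamma(\gamma+1)/\{(\gamma-2)(\gamma+3)\}$. Consistent estimation becomes possible at $\gamma=2$, and the optimal rate is $n^{1/2-1/\gamma}$ for $1<\gamma<2$.
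\item The gamma law with shape $\kappa>2$ has $J=\kappa/(\kappa-2)$. Consistent estimation becomes possible at $\kappa=2$. Under the leverage condition of Theorem 3(ii), the optimal rate is $n^{1/2-1/\kappa}$ for $\kappa<2$.
\item Under the same condition, the optimal rate is $n^{-1/2}$ for exponential and uniform laws.
\end{itemize}
The leverage condition holds, for example, with row-standardized weights and time-specific intercepts as covariates.

\section{Conclusions and Discussion}

Under (A.1)--(A.5), the failure of infill estimation extends from the Gaussian law to exactly those laws with finite variance and finite Fisher information. For every other law in this class, one finely divided map determines the spatial coefficients.

The positive results have limits. They use the common law of the innovations in an essential way, and they do not cover rounding or measurement error in the responses. They hold for each fixed $F$ and cannot be uniform over all laws with $J=\infty$, because an arbitrarily small atom makes $J$ infinite. The tuning sequences were chosen to simplify the proofs, and we have not studied finite-sample performance. Laws without a moment of order above one remain open, as does the existence of a single estimator that attains both rates in Theorem 3.

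\section*{Appendix A: Proof of Theorem 1}

The positive constants $c$ and $C$ may change from line to line. We write $\|g\|_2$ for the $L^2(F)$ norm and $\|x\|_\infty$ for the largest absolute entry of a vector. The notation $\xi_n=O_P^*(1)$ means that $\lim_{M\to\infty}\sup_F\limsup_nP(|\xi_n|>M)=0$, where $F$ ranges over the laws in (A.5). Every term that is $o_P(1)$ for each $F$ is $O_P^*(1)$. Note that $n^{-c}=o(\delta)$ and $K^C\delta\to0$.

Call a matrix \emph{flat} if its entries are uniformly $O(1/n)$. If $B_1,B_2$ are flat and $\|B\|\le C$, then $B_1BB_2$ is flat. The matrices $L$ and $T^{-1}$ act within sites, so multiplication by them preserves flatness. By (A.2) and block triangularity, $\|S^{-1}\|$ is bounded. The identity
\[
S^{-1}=T^{-1}+T^{-1}AT^{-1}+T^{-1}AS^{-1}AT^{-1}
\]
then shows that $S^{-1}-T^{-1}$ and $A_kS^{-1}$ are flat, uniformly for $\theta\in\Theta$ and bounded $\alpha$. Since $\partial d/\partial\theta_k=-\tr(A_kS^{-1})$,
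\begin{equation}\label{det}
|d(\theta)|\le C\|\theta-\theta_0\| .
\end{equation}

If $(g_i,z_i)$ are i.i.d.\ centered pairs with standard deviations $\sigma_g$ and $\sigma_z$, then for every nonrandom matrix $B$, with Frobenius norm $\|B\|_{\rm F}$,
\begin{equation}\label{bil}
E|g'Bz|\le\sigma_g\sigma_z\Bigl(\sqrt2\,\|B\|_{\rm F}+\sum_i|B_{ii}|\Bigr).
\end{equation}
Indeed, the off-diagonal part has second moment $\sum_{i\ne j}\{B_{ij}^2\sigma_g^2\sigma_z^2+B_{ij}B_{ji}(Eg_1z_1)^2\}$.

\subsection*{The preliminary estimates}

\begin{lemma}\label{prelim}
For some $c>0$, depending on $F$, the following hold.
\begin{itemize}
\item[(a)] $\|B\nu\|_\infty=O_P(n^{-c})$ for every flat $B$ with at most $N$ rows. Also $\tilde\beta-\beta_0$ and $\tilde\alpha-\alpha_0$ are $O_P(n^{-c})$.
\item[(b)] There are nonrandom $\psi_n\in\cH$ and $\cI_n\to\cI$ such that $\|\hat\psi-\psi_n\|_\cH=O_P(n^{-c})$, $E\psi_n'(\nu)/\cI_n\to1$, and for large $n$
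\[
E\psi_n(\nu)=0,\qquad\|\psi_n\|_2\le3\cI_n^{1/2},\qquad\|\psi_n\|_\cH\le CK .
\]
If $\cI<\infty$, then $\|\psi_n-\psi_F\|_2\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $E|\nu|^{1+b}<\infty$ with $b>0$. Split each innovation at absolute value $n^{1/4}$ and center both parts. By Hoeffding's inequality, the bounded part contributes $O_P(n^{-1/4}\sqrt{\log n})$ to $\|B\nu\|_\infty$. The other part contributes at most $C/n$ times its $\ell_1$ norm, which is $O_P(n^{-b/4})$.

The matrix $(X'X)^{-1}X'S_0^{-1}$ is flat. This gives the rate for $\tilde\beta$, and then $\|\tilde\epsilon-T_0^{-1}\nu\|_\infty=O_P(n^{-c})$. Write $T_0^{-1}=\sum_l\pi_lL^l$, so that $\pi_0=1$ and $\pi_l=\sum_{k=1}^l\alpha_{0k}\pi_{l-k}$ for $1\le l\le s$. The same truncation, applied to an i.i.d.\ average over sites, gives $\tilde\pi_l=\pi_lE(\nu\tanh\nu)+O_P(n^{-c})$. As $E(\nu\tanh\nu)>0$, the rate for $\tilde\alpha$ follows. Consequently $N^{-1}\sum_j|\tilde e_j-\nu_j|=O_P(n^{-c})$.

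(b) Let $Q$ be $\hat Q$ with the sample average replaced by expectation under $F$. Let $\varphi_n$ be its maximizer and $\cI_n$ its maximum. Fixed test functions show that $\liminf\cI_n\ge\cI$. If $\cI<\infty$, integration by parts gives $\cI_n\le\cI-\|\varphi_n-\psi_F\|_2^2$. Thus $\cI_n\to\cI$ always, and $\varphi_n\to\psi_F$ in $L^2(F)$ when $\cI<\infty$.

Optimality among multiples of $\varphi_n$ gives
\[
\cI_n=E\varphi_n'(\nu)=\|\varphi_n\|_2^2+K^{-1}\|\varphi_n\|_\cH^2 .
\]
A function in $\cH$ and its first two derivatives are bounded by $C$ times its norm. Hence $\|\varphi_n\|_\cH\le CK$ and $\cI_n\le CK$. Likewise $\|\hat\varphi\|_\cH\le CK$.

On this ball of $\cH$, the function $2\varphi'-\varphi^2$ has Lipschitz constant $CK^2$ and support in $[-K,K]$. Let $F_N$ be the empirical distribution function of the innovations. Strong concavity of $Q$ gives
\[
K^{-1}\|\hat\varphi-\varphi_n\|_\cH^2\le2\sup_{\|\varphi\|_\cH\le CK}|\hat Q-Q|\le CK^2\Bigl(N^{-1}\sum_j|\tilde e_j-\nu_j|+K\sup|F_N-F|\Bigr)=O_P(n^{-c}).
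\]
Put $\psi_n=\varphi_n-\chi\,E\varphi_n(\nu)/E\chi(\nu)$. By the same argument, the two sample averages in $\hat\psi$ are within $O_P(n^{-c})$ of these two expectations. The claims now follow from $|E\varphi_n(\nu)|\le\cI_n^{1/2}$, $E\chi(\nu)\to1$, $|\chi'|\le C/K$ and $\|\chi\|_\cH\le CK^{1/2}$, together with $E\psi_F(\nu)=0$ when $\cI<\infty$.
\end{proof}

\subsection*{Separation of the spatial terms}

Consider the vectors
\begin{equation}\label{v}
v=A(u)\epsilon+\sum_{l=1}^sa_lL^l\epsilon+h,\qquad u\in\mathbb R^q,\ a\in\mathbb R^s,\ h\in\cM .
\end{equation}
They are the linear combinations of $D$ vectors. In particular, $v(\eta)$ has this form with $u=\theta-\theta_0$, $a=\alpha-\alpha_0$ and $h=S(\theta,\alpha)X(\beta-\beta_0)+\mu\one$. Define
\[
\|v\|_*^2=\sum_jw_j1\{|\nu_j|\le2K\}v_j^2,
\]
and let $\sigma^2(y)$ be the variance of $\nu$ given $|\nu|\le y$.

\begin{lemma}\label{sep}
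Suppose that $y_n\to\infty$, $\sigma(y_n)=o(\sqrt n)$ and $y_n=o\{\sqrt n\,\sigma(y_n)\}$. Then, uniformly in (\ref{v}),
\[
\sigma(y_n)\|u\|\le O_P^*(1)\|v\|_*,\qquad\sqrt n\,\|a\|\le O_P(1)\|v\|_* .
\]
The choice $y_n=2K$ is always allowed.
\end{lemma}

\begin{proof}
Choose $y_0$ with $P(|\nu|\le y_0)^m\ge1/2$ and $\sigma(y_0)>0$, and toss an independent fair coin at each site. Let $\cR$ consist of all $(i,t)$ such that site $i$ shows heads and $\max_{t'}|\nu_{it'}|\le y_0$. Let $\cC$ consist of all $(i,t)$ such that site $i$ shows tails and $\max_{t'}|\nu_{it'}|\le y_n$. Subscripts denote restriction to these sets.

By Lemma \ref{prelim}, $\|Y-X\beta_0-T_0^{-1}\nu\|_\infty=o_P(1)$. Hence, with probability tending to one, $\|v\|_*\ge\|v_\cR\|$ for all $v$. With the flat matrices $G(u)=A(u)S_0^{-1}$ and $G^\circ(a)=\sum_la_lL^l(S_0^{-1}-T_0^{-1})$,
\begin{equation}\label{split}
v=\Bigl\{G(u)+G^\circ(a)+\sum_la_lL^lT_0^{-1}\Bigr\}\nu+h .
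\end{equation}

Condition on $\cR$, $\cC$ and the innovations outside $\cC$. Those in $\cC$ are then i.i.d. Let $z$ be their standardized values. The third matrix in (\ref{split}) acts within sites, so its $\cR\cC$ block is zero. Therefore
\[
v_\cR=v^0+\sigma(y_n)\{G(u)+G^\circ(a)\}_{\cR\cC}\,z,
\]
where $v^0$ lies in a conditionally fixed space of dimension at most $D$. Let $\Pi$ project onto that space, and put $B(u)=(I-\Pi)G(u)_{\cR\cC}$. Flat matrices have bounded Frobenius norm, so
\begin{equation}\label{proj}
\|v_\cR\|\ge\sigma(y_n)\{\|B(u)z\|-O_P^*(1)\|a\|\}.
\end{equation}

Fix a unit vector $u$. Let $U$ and $V$ hold the first $D+q$ left and right singular vectors of $G(u)$. By (A.4) the corresponding singular values exceed some $c>0$. Flatness then implies that the entries of $U$ and $V$ are $O(n^{-1/2})$. Each entry of $U_\cR'G(u)_{\cR\cC}V_\cC$ is thus a sum of terms $O(n^{-2})1\{j\in\cR\}1\{j'\in\cC\}$. By independence across sites it has variance $O(1/n)$, and
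\[
U_\cR'G(u)_{\cR\cC}V_\cC=\varpi_nU'G(u)V+o_P(1),
\]
where $\varpi_n=P(j\in\cR)P(j'\in\cC)\ge1/16$ for large $n$. With probability tending to one, therefore,
\[
\sv_q\{B(u)\}\ge\sv_{D+q}\{G(u)_{\cR\cC}\}\ge c/32 .
\]

The columns of $B(u)$ have norm $O(n^{-1/2})$, so on this event its first $q$ right singular vectors have entries $O(n^{-1/2})$. Also $\|z\|_\infty\le2y_n/\sigma(y_n)=o(\sqrt n)$. By Lindeberg's theorem, the coordinates of $z$ along these vectors are asymptotically standard Gaussian. Hence $\limsup_nP\{\|B(u)z\|\le x\}\le Cx^q$ for every $x>0$.

The norm of the linear map $u\mapsto B(u)z$ has second moment at most $C$. For $0<x<1<M$, a net of mesh $x/M$ on the unit sphere gives
\[
\limsup_nP\Bigl\{\inf_{\|u\|=1}\|B(u)z\|\le x\Bigr\}\le CM^{-2}+C(M/x)^{q-1}x^q .
\]
These constants do not depend on $F$. Taking $M$ large and then $x$ small, we obtain from (\ref{proj})
\begin{equation}\label{ubound}
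\sigma(y_n)\|u\|\le O_P^*(1)\{\|v\|_*+\sigma(y_n)\|a\|\}.
\end{equation}

Next condition instead on $\cR$ and the innovations outside $\cR$, and let $z$ be the standardized innovations in $\cR$. The $m\times m$ matrices by which $LT_0^{-1},\dots,L^sT_0^{-1}$ act within a site are linearly independent. By the law of large numbers over sites, $\|\sum_la_l(L^lT_0^{-1})_{\cR\cR}z\|\ge c\sqrt n\|a\|$ for all $a$, with probability tending to one. The projection of this vector onto a conditionally fixed space of dimension at most $D$ has norm $O_P(1)\|a\|$. The flat matrices in (\ref{split}), applied to $z$, contribute $O_P(1)(\|u\|+\|a\|)$. Projecting out the fixed part as before gives
\[
\sqrt n\,\|a\|\le O_P(1)(\|v\|_*+\|u\|).
\]
Insert this in (\ref{ubound}). Since $\sigma(y_n)$ is $o(\sqrt n)$ and bounded away from zero, both claims follow.
\end{proof}

\subsection*{Expansion of the estimated likelihood}

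Let $\mathcal V_n=\{\eta:\theta\in\Theta,\ \max(\|\alpha-\alpha_0\|,\|\beta-\beta_0\|,|\mu|)\le2\delta\}$. Let $\ell_n$ be defined like $\hat\ell$, with $\psi_n$ in place of $\hat\psi$.

\begin{lemma}\label{exp}
There are random $\mu_n=O_P(n^{-c})$ and constants $b_n$ with $b_n/\cI_n\to1$ such that, uniformly for $\eta\in\mathcal V_n$, with $v=v(\eta)$ and $\eta^+=\eta+(0,0,0,\mu_n)$,
\begin{align}
\hat\ell(\eta^+)-\hat\ell(\eta_0^+)&=d(\theta)+\sum_jw_j\psi_n(\nu_j)v_j-\frac{b_n}2\|v\|_*^2+o_P(1)(1+\|v\|_*^2),\label{e1}\\
\Bigl|\sum_jw_j\psi_n(\nu_j)v_j\Bigr|&\le O_P^*(1)\,\cI_n^{1/2}\|v\|_* .\label{e2}
\end{align}
Expansion (\ref{e1}) also holds for $\ell_n(\eta)-\ell_n(\eta_0)$.
\end{lemma}

\begin{proof}
The function $\mu\mapsto\int\hat\psi(x-\mu)\,dF(x)$ is $O_P(n^{-c})$ at zero, and its derivative is $-\cI_n\{1+o_P(1)\}$ on $[-\delta,\delta]$. With probability tending to one it has a root $\mu_n=O_P(n^{-c})$. Put $\psi^*=\hat\psi(\cdot-\mu_n)$. Then $\psi^*$ and $\psi_n$ both have $F$-mean zero and vanish outside $[-2K,2K]$, and $\sup|(\psi^*-\psi_n)'|=O_P(n^{-c})$.

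By Lemma \ref{prelim}(a) and the definition of $w_j$, we have $\max_jw_j|v_j|=O_P(K\delta)$ uniformly on $\mathcal V_n$. Taylor's formula shows that the left side of (\ref{e1}) equals
\[
d(\theta)+\sum_jw_j\psi^*(\nu_j)v_j-\frac12\sum_jw_j\psi_n'(\nu_j)v_j^2+O_P(K^2\delta)\|v\|_*^2 .
\]

We treat the two sums one time point at a time. Fix $t$ and let $\mathcal N=\{i:|\nu_{it}|\le2K\}$. Condition on the earlier innovations, on $\mathcal N$, and on the $\nu_{it}$ with $i\notin\mathcal N$. The $w_{it}$ are then fixed, and the $\nu_{it}$ with $i\in\mathcal N$ are i.i.d. Let $z$ hold their centered values, with zeros outside $\mathcal N$. Only the rows $i\in\mathcal N$ with $w_{it}=1$ enter the sums. On these rows the time-$t$ block of $v$ is
\[
v_t=R\lambda+\sum_ku_kG_kz .
\]
Here $G_k$ is the flat $t$th diagonal block of $A_kS_0^{-1}$, restricted to these rows. The $D$ columns of $R$ are the vectors $(A_k\epsilon)_t-G_kz$ and $\delta$ times the time-$t$ blocks of the other generators of (\ref{v}). Thus $R$ is conditionally fixed and $\|\lambda\|\le C$. The entries of $R$ are uniformly $O_P(K\delta)$, by Lemma \ref{prelim}(a) and Hoeffding's inequality for $G_kz$. Since $\|G_kz\|=O_P^*(1)\sigma(2K)$, Lemma \ref{sep} gives
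\begin{equation}\label{coef}
\|R\lambda\|+\sigma(2K)\|u\|\le O_P^*(1)\|v\|_* .
\end{equation}

\emph{The linear term.} For a bounded function $g$, let $\bar g$ be the vector of the values $g(\nu_{it})$, centered by the mean of $g$ under $F$ conditioned on $[-2K,2K]$. Let $\Pi$ project onto the columns of $R$, and define the random seminorm
\[
\cL(g)=\|\Pi\bar g\|+\sigma(2K)^{-1}\sum_k|\langle\bar g,G_kz\rangle| .
\]
By (\ref{coef}), $|\langle\bar g,v_t\rangle|\le O_P^*(1)\cL(g)\|v\|_*$ for all $g$. For nonrandom $g$ and large $n$, (\ref{bil}) and $\operatorname{rank}\Pi\le D$ give $E\cL(g)\le C\|g\|_2$, with $C$ free of $F$. Taking $g=\psi_n$ proves (\ref{e2}). Writing $\psi^*-\psi_n$ as an integral of step functions gives
\[
\cL(\psi^*-\psi_n)\le\sup|(\psi^*-\psi_n)'|\int_{-2K}^{2K}\cL(1_{(y,\infty)})\,dy=O_P(Kn^{-c}).
\]
So $\psi^*$ may be replaced by $\psi_n$ at a cost of $o_P(1)\|v\|_*$.

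\emph{The quadratic term.} Put $b_n=E\{\psi_n'(\nu)\mid|\nu|\le2K\}$ and $g_i=\psi_n'(\nu_{it})-b_n$. Then $b_n/\cI_n\to1$ and $|g_i|\le CK$. The matrix $U=R(R'R+I)^{-1/2}$ has columns of norm at most one and entries $O_P(K\delta)$. Also $R\lambda=U\tilde\lambda$ with $\|\tilde\lambda\|^2=\|R\lambda\|^2+\|\lambda\|^2$. Hence $v_t$ is a combination of the columns of $U$ and the vectors $G_kz$, with coefficients $O_P(1)(1+\|v\|_*)$. It suffices to show that $\sum_ig_ix_iy_i=o_P(1)$ for any two of these vectors $x$ and $y$.
\begin{itemize}
\item If both are columns of $U$, the conditional mean is zero and the conditional variance is $O_P(K^4\delta^2)$.
\item If $x$ is a column of $U$ and $y=G_kz$, then (\ref{bil}) with $B=\operatorname{diag}(x)G_k$ gives $O_P(K^3\delta)$.
\item If $x=G_kz$ and $y=G_{k'}z$, the conditional second moment is a sum over six indices of terms $O(K^6n^{-4})$. A term vanishes if some index occurs only once. This leaves $O(n^3)$ terms, with total $O(K^6/n)$.
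\end{itemize}
Summing over $t$ proves (\ref{e1}). For $\ell_n$ the same proof applies with $\mu_n=0$ and $\psi^*=\psi_n$.
\end{proof}

\subsection*{Parts (i) and (iii)}

With probability tending to one, $\eta_0^+\in\mathcal U_n$ and the maximizer of $\hat\ell$ is $\hat\eta^+$ for some $\hat\eta\in\mathcal V_n$. Put $x=\cI_n^{1/2}\|v(\hat\eta)\|_*$ and $J_n=\cI_n\sigma^2(2K)$, so that $J_n\to J\ge1$. By Lemma \ref{sep},
\[
\|\hat\theta-\theta_0\|\le O_P^*(1)J_n^{-1/2}x .
\]
The left side of (\ref{e1}) is nonnegative at $\hat\eta$. With (\ref{det}) and (\ref{e2}), this gives $\{1/2+o_P(1)\}x^2\le O_P^*(1)x+o_P(1)$. Therefore
\begin{equation}\label{rate}
\cI_n^{1/2}\|v(\hat\eta)\|_*=O_P^*(1),\qquad J_n^{1/2}\|\hat\theta-\theta_0\|=O_P^*(1).
\end{equation}
This proves both (i) and (iii).

\subsection*{Part (ii)}

The following computation needs only finite Fisher information. Join $\eta_0$ to $\eta=(\theta,\alpha,\beta,\mu)$ by a segment $\eta_\tau$, $0\le\tau\le1$. Write $S_\tau$ and $e_\tau$ for the corresponding matrix and residual vector, and let $p_\tau=|\det S_\tau|\prod_jf(e_{\tau j})$ be the density of $Y$. For fixed $Y$, each $e_{\tau j}$ is a polynomial in $\tau$. So $p_\tau$ is absolutely continuous in $\tau$, and $\partial_\tau p_\tau=\Delta_\tau p_\tau$ almost everywhere, where
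\begin{equation}\label{score}
\Delta_\tau=\sum_j\psi_F(e_{\tau j})x_{\tau j}-\tr H_\tau,\qquad x_\tau=-\partial_\tau e_\tau=H_\tau e_\tau+h_\tau .
\end{equation}
Here $H_\tau=(S_0-S_1)S_\tau^{-1}$ and $h_\tau=S_\tau X(\beta-\beta_0)+\mu\one+\tau\mu H_\tau\one$.

If only $\theta$ varies, then $h_\tau=0$ and $H_\tau$ is $\|\theta-\theta_0\|$ times a flat matrix. We have $\TV(P_{\theta_0},P_\theta)\le\int_0^1E_{\eta_\tau}|\Delta_\tau|\,d\tau$. Center the innovations and apply (\ref{bil}). Since $\theta_0$ is arbitrary, for any innovation law $F_1$ with mean $m_1$ and variance $\sigma_1^2$ we obtain
\begin{equation}\label{tv}
\TV(P_\theta,P_{\theta'})\le C\{\cI(F_1)(\sigma_1^2+nm_1^2)\}^{1/2}\|\theta-\theta'\| .
\end{equation}
The trace term is absorbed because $\cI(F_1)\sigma_1^2\ge1$. Taking $F_1=F$ gives the bound in (ii).

Appendix B shows that $\log(dP_{\theta'}/dP_\theta)$ is bounded in probability under $P_\theta$. For any event $\mathcal A$,
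\[
P_\theta(\mathcal A)\le P_\theta(dP_{\theta'}/dP_\theta<e^{-M})+e^MP_{\theta'}(\mathcal A).
\]
Hence $P_\theta$ is contiguous to $P_{\theta'}$, and the converse holds by symmetry. An estimator that converges to $\theta$ under $P_\theta$ therefore also converges to $\theta$ under $P_{\theta'}$. \qed

\section*{Appendix B: Proof of Theorem 2}

Call $x=H\nu+h$ \emph{regular} if $h$ is nonrandom with bounded norm and $H=H_1+n^{-1/2}H_2\otimes I_n$. Here $H_1$ is flat and block lower triangular, and $H_2$ is a bounded, strictly lower triangular $m\times m$ matrix. We claim that
\begin{equation}\label{reg}
E\sum_j\bigl(1-w_j1\{|\nu_j|\le2K\}\bigr)x_j^2\to0,\qquad
E\Bigl|\sum_j\{w_j\psi_n(\nu_j)-\psi_F(\nu_j)\}x_j\Bigr|\to0,
\end{equation}
uniformly over regular vectors with given bounds and over true parameters in a bounded set.

The rows of $H$ have norm $O(n^{-1/2})$. Splitting $\nu$ into a bounded part and a part of small variance shows that the variables $n(H\nu)_j^2$ are uniformly integrable. Also $E|Y_j|$ is bounded, so $\max_jP(w_j=0\text{ or }|\nu_j|>2K)\to0$. This proves the first limit.

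For the second, condition on the past at time $t$ and write $x_t=x^0+G\nu_t$, with $x^0$ fixed and $G$ flat. Use $w\psi_n-\psi_F=w(\psi_n-\psi_F)-(1-w)\psi_F$. By (\ref{bil}), time $t$ contributes at most
\[
C\|\psi_n-\psi_F\|_2+C\Bigl[E\sum_i(1-w_{it})\{(x_i^0)^2+n^{-1}\}\Bigr]^{1/2}.
\]
This tends to zero by Lemma \ref{prelim} and the same uniform integrability.

\subsection*{Part (ii)}

Every $v$ in (\ref{v}) is a combination of the regular vectors
\begin{equation}\label{basis}
A_k\epsilon\ \ (k\le q),\qquad n^{-1/2}L^l\epsilon\ \ (l\le s),\qquad\text{an orthonormal basis of }\cM .
\end{equation}
By Lemma \ref{sep}, the coefficients of the first two groups are $O_P(1)\|v\|$. By the triangle inequality, so are the others. Thus (\ref{reg}) gives, uniformly in $v$,
\[
\|v\|_*^2=\{1+o_P(1)\}\|v\|^2,\qquad\sum_jw_j\psi_n(\nu_j)v_j=\sum_j\psi_F(\nu_j)v_j+o_P(1)\|v\| .
\]
Since $b_n\to\cI$, Lemma \ref{exp} yields the stated expansion on $\mathcal V_n$. It also yields the same expansion for $\ell_n(\eta)-\ell_n(\eta_0)$.

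By (\ref{rate}), $\|v(\hat\eta)\|=O_P(1)$. At a maximizer of $\Lambda_n$ on the set in (ii), we have $\Lambda_n\ge\Lambda_n(\eta_0)=0$ with probability tending to one. So (\ref{det}) and (\ref{e2}) give $\|v\|=O_P(1)$ there too. The remainder is $o_P(1)$ at both points, which proves the last assertion.

\subsection*{Part (i)}

Take the segment from $\eta_0$ to $\eta_n$, and put $\tilde\Lambda_\tau=\ell_n(\eta_\tau)-\ell_n(\eta_0)$. Its derivative $\tilde\Delta_\tau$ is given by (\ref{score}) with $w_j\psi_n$ in place of $\psi_F$. Under $P_{\eta_\tau}$, the vector $e_\tau$ holds the innovations and $x_\tau$ is regular. By (\ref{reg}), $\sup_\tau E_{\eta_\tau}|\Delta_\tau-\tilde\Delta_\tau|\to0$. Now
\[
\partial_\tau\bigl(p_\tau e^{-\tilde\Lambda_\tau}\bigr)=(\Delta_\tau-\tilde\Delta_\tau)\,p_\tau e^{-\tilde\Lambda_\tau}.
\]
Integrating over $\tau$ and over the set $\mathcal A_M=\{Y:\sup_\tau|\tilde\Lambda_\tau|\le M\}$ gives
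\[
\int_{\mathcal A_M}\bigl|p_1e^{-\tilde\Lambda_1}-p_0\bigr|\le e^M\int_0^1E_{\eta_\tau}|\Delta_\tau-\tilde\Delta_\tau|\,d\tau\to0 .
\]
Under $P_{\eta_0}$ we have $\sup_\tau\|v(\eta_\tau)\|=O_P(1)$. The expansion of $\ell_n$ therefore gives $\sup_\tau|\tilde\Lambda_\tau|=O_P(1)$ and $\tilde\Lambda_1=\Lambda_n(\eta_n)+o_P(1)$. Letting $n\to\infty$ and then $M\to\infty$, we conclude that $\log(p_1/p_0)=\Lambda_n(\eta_n)+o_P(1)=O_P(1)$.

\subsection*{Part (iii)}

Take $\theta_0\in\Theta'$. When only $\theta$ varies, put $G=A(\theta-\theta_0)S_0^{-1}$ and $g_j=\psi_F(\nu_j)$. Then
\[
\Lambda_n=d(\theta)+g'G\nu-\frac{\cI}{2}\nu'G'G\nu .
\]
The exact log-likelihood ratio of the Gaussian experiment is the same expression with $(\nu,g)$ replaced by
\[
\nu^*=\sigma\zeta_1,\qquad g^*=\sigma^{-1}\{\zeta_1+(J-1)^{1/2}\zeta_2\}.
\]
The pairs $(\nu_j,g_j)$ and $(\nu_j^*,g_j^*)$ are centered, with the same variances $\sigma^2$ and $\cI$ and the same covariance $1$.

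The matrices $G$ and $G'G$ are flat. By the weak law of large numbers, the diagonal terms may be replaced by their expectations, which agree. For the off-diagonal terms we use Lindeberg's replacement method, as in Rotar' (1979). Truncate and center the pairs, and adjust the Gaussian covariance to match. By (\ref{bil}), this changes the forms by an arbitrarily small amount in $L^1$, uniformly in $n$. Each form is affine in any one pair, with coefficients that are $O(n^{-1/2})$ in $L^3$. Replacing that pair by a Gaussian one changes the expectation of a test function with three bounded derivatives by $O(n^{-3/2})$. The total over all pairs tends to zero.

The two finite vectors of log-likelihood ratios are therefore tight and have the same subsequential limits. By contiguity, the limiting likelihood ratios have mean one. For a finite parameter set, such convergence implies convergence in Le Cam distance (Le Cam and Yang, 2000, Chapters 2--3). \qed

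\section*{Appendix C: Proof of Theorem 3}

Both lower bounds use the same device. If $\TV(F^{\otimes N},F_1^{\otimes N})\le1/8$, then $\TV(P_\theta,P_{\theta'})$ under $F$ is at most $1/4$ plus the right side of (\ref{tv}).

\subsection*{Heavy tails}

The tail condition gives $\sigma^2(y)\asymp y^{2-\gamma}$. Lemma \ref{sep} thus applies with $y_n=\varepsilon_nn^{1/\gamma}$, whenever $\varepsilon_n\to0$ and $y_n\to\infty$. By (\ref{rate}), $\|v(\hat\eta)\|_*=O_P(1)$, so
\[
\varepsilon_n^{1-\gamma/2}\,n^{1/\gamma-1/2}\|\hat\theta-\theta_0\|=O_P(1).
\]
This holds however slowly $\varepsilon_n$ decreases. Hence $n^{1/\gamma-1/2}\|\hat\theta-\theta_0\|=O_P(1)$.

For the lower bound, let $F_1$ have density proportional to $f(x)\chi_0(x/y)^2$, with $y=Mn^{1/\gamma}$. Then $N\,\TV(F,F_1)\le CM^{-\gamma}\le1/8$ for large $M$. Moreover $\cI(F_1)=O(1)$, $\sigma_1^2=O(y^{2-\gamma})$ and $m_1=O(y^{1-\gamma})$. The right side of (\ref{tv}) is therefore at most $Cn^{1/\gamma-1/2}\|\theta-\theta'\|$.

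\subsection*{One-sided innovations}

The program (\ref{lp}) is feasible and bounded below, so it has a solution. The residual vector $\nu-\underline\nu\one$ is feasible. The optimal residual is $\nu-\underline\nu\one-v$, where $v$ has the form (\ref{v}) with $u=\check\theta-\theta_0$, and
\[
v_j\le\nu_j-\underline\nu\ \text{ for all }j,\qquad\sum_jv_j\ge0 .
\]
By Lemma \ref{sep}, it suffices to prove that $\|v\|=O_P(n^{1/2-1/\kappa})$. We may suppose that $v\ne0$.

Let $\xi_j'$ be $\sqrt N$ times the $j$th row of the matrix with columns (\ref{basis}). By Appendix B and the leverage condition, the $\|\xi_j\|^2$ are uniformly integrable. As after (\ref{basis}), $y_j:=\sqrt Nv_j/\|v\|=\lambda'\xi_j$ with $\|\lambda\|=O_P(1)$. These two facts use only $\sigma^2<\infty$, and not $\cI<\infty$.

Fix $\varepsilon>0$. There are constants $B_1,B_2$ such that, for large $n$ and with probability at least $1-\varepsilon$,
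\[
\|\lambda\|\le B_1,\qquad N^{-1}\sum_jy_j^21\{|y_j|>B_2\}\le1/2 .
\]
Since $N^{-1}\sum y_j^2=1$ and $\sum y_j\ge0$, on this event $N^{-1}\sum_j\max(y_j,0)\ge1/(4B_2)$.

For a constant $M$, write $F=(1-M/N)F^0+(M/N)F^1$, where $F^1$ is supported in the interval $[\underline\nu,\underline\nu+\{M/(c_0N)\}^{1/\kappa}]$. Generate the innovations by drawing $\nu^0$ from $F^0$ and then redrawing from $F^1$ on an independent set $\cE$, which contains each index independently with probability $M/N$. Let $\xi_j^0$ be computed from $\nu^0$.

We have $\sum_j|\nu_j-\nu_j^0|=O_P(1)$. Through the flat matrices, redrawing changes each $\xi_j$ by $O_P(n^{-1/2})$. Its only other effect is at later times of the redrawn sites. With probability tending to one, no site occurs twice in $\cE$. Hence
\[
\sum_{j\in\cE}\|\xi_j-\xi_j^0\|+N^{-1}\sum_j\|\xi_j-\xi_j^0\|^2=o_P(1).
\]
Given $\nu^0$, the symmetrization and contraction inequalities (Ledoux and Talagrand, 1991) yield
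\[
E\sup_{\|\lambda\|\le B_1}\Bigl|\frac1M\sum_{j\in\cE}\max(\lambda'\xi_j^0,0)-\frac1N\sum_j\max(\lambda'\xi_j^0,0)\Bigr|
\le\frac{4B_1}{\sqrt M}\Bigl(\frac1N\sum_j\|\xi_j^0\|^2\Bigr)^{1/2}.
\]
For large $M$, with probability at least $1-2\varepsilon-o(1)$, we thus have $|\cE|\le2M$ and $M^{-1}\sum_{j\in\cE}\max(y_j,0)\ge1/(8B_2)$. Some $j\in\cE$ then has $y_j\ge1/(16B_2)$. The constraint at this index gives
\[
\|v\|\le16B_2\sqrt N\,\{M/(c_0N)\}^{1/\kappa},
\]
which proves the upper bound.

For the lower bound, let $\omega$ be the logistic density with scale $y=\varepsilon n^{-1/\kappa}$, so that $|\omega'|\le\omega/y$. Let $F_1$ have density $f_1=f*\omega$. It has mean zero and bounded variance. By convexity, its squared Hellinger distance from $F$ is at most $Cy^\kappa$. Hence $\TV(F^{\otimes N},F_1^{\otimes N})\le1/8$ for small $\varepsilon$.

Put $g=f^{1/2}*\omega\le f_1^{1/2}$. Then $f_1'(x)=\int\omega'(z)\{f(x-z)-g(x)^2\}\,dz$, and the Cauchy--Schwarz inequality gives
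\[
\frac{f_1'(x)^2}{f_1(x)}\le\frac4{y^2}\int\omega(z)\{f(x-z)^{1/2}-g(x)\}^2dz\le\frac4{y^2}\int\omega(z)\{f(x-z)^{1/2}-f(x)^{1/2}\}^2dz .
\]
Integrating over $x$ gives $\cI(F_1)\le Cy^{\kappa-2}$. The right side of (\ref{tv}) is therefore at most $Cn^{1/\kappa-1/2}\|\theta-\theta'\|$. \qed

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bolin, D. (2026). Operator-matched spatial regression. arXiv:2609.12094.
\item Cox, D. D. (1985). A penalty method for nonparametric estimation of the logarithmic derivative of a density function. {\em Annals of the Institute of Statistical Mathematics} {\bf 37}, 271--288.
\item Hayes, A. and Levin, K. (2024). Minimax rates for the linear-in-means model reveal an identifiability-estimability gap. arXiv:2410.10772.
\item Huber, P. J. (1981). {\em Robust Statistics}. Wiley, New York.
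\item Jansson, M. (2008). Semiparametric power envelopes for tests of the unit root hypothesis. {\em Econometrica} {\bf 76}, 1103--1142.
\item Jeganathan, P. (1995). Some aspects of asymptotic theory with applications to time series models. {\em Econometric Theory} {\bf 11}, 818--887.
\item Knight, K. (1989). Limit theory for autoregressive-parameter estimates in an infinite-variance random walk. {\em Canadian Journal of Statistics} {\bf 17}, 261--278.
\item Koul, H. L. and Susarla, V. (1983). Adaptive estimation in linear regression. {\em Statistics and Decisions} {\bf 1}, 379--400.
\item Le Cam, L. and Yang, G. L. (2000). {\em Asymptotics in Statistics: Some Basic Concepts}, 2nd edition. Springer, New York.
\item Ledoux, M. and Talagrand, M. (1991). {\em Probability in Banach Spaces}. Springer, Berlin.
\item Lee, J. and Robinson, P. M. (2020). Adaptive inference on pure spatial models. {\em Journal of Econometrics} {\bf 216}, 375--393.
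\item Lee, L.-F. (2004). Asymptotic distributions of quasi-maximum likelihood estimators for spatial autoregressive models. {\em Econometrica} {\bf 72}, 1899--1925.
\item Ling, S. (2005). Self-weighted least absolute deviation estimation for infinite variance autoregressive models. {\em Journal of the Royal Statistical Society, Series B} {\bf 67}, 381--393.
\item Mardia, K. V. and Marshall, R. J. (1984). Maximum likelihood estimation of models for residual covariance in spatial regression. {\em Biometrika} {\bf 71}, 135--146.
\item Martellosio, F. (2020). Non-identifiability in network autoregressions. arXiv:2011.11084.
\item Robinson, P. M. (2010). Efficient estimation of the semiparametric spatial autoregressive model. {\em Journal of Econometrics} {\bf 157}, 6--17.
\item Rotar', V. I. (1979). Limit theorems for polylinear forms. {\em Journal of Multivariate Analysis} {\bf 9}, 511--530.
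\item Shepp, L. A. (1965). Distinguishing a sequence of random variables from a translate of itself. {\em Annals of Mathematical Statistics} {\bf 36}, 1107--1112.
\item Smith, R. L. (1994). Nonregular regression. {\em Biometrika} {\bf 81}, 173--183.
\item Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. {\em Annals of Statistics} {\bf 3}, 267--284.
\item Zhang, H. (2004). Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics. {\em Journal of the American Statistical Association} {\bf 99}, 250--261.
\item Zhang, X. and Zheng, Y. (2012). A note on spatial-temporal lattice modeling and maximum likelihood estimation. arXiv preprint, July 2012.
\item Zheng, Y. and Zhu, J. (2012). On the asymptotics of maximum likelihood estimation for spatial linear models on a lattice. {\em Sankhy\=a, Series A} {\bf 74}, 29--56.
\end{list}

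\end{document}
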